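\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Penalized Robust Estimation on Clean Data: A Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust loss is usually regarded as insurance against outliers, paid for by some accuracy when the errors are normal. This article asks how much a robust loss can \emph{gain} under exactly normal errors when it is combined with the LASSO penalty. For bounded nonconvex losses such as ClossR, the gain can be a power of the sample size $n$. On a design with $n$ predictors, two of them effective, the ClossR LASSO has prediction error of order $n^{-1}$, while the least squares LASSO has error at least $n^{-2/3-o(1)}$ for every penalty parameter. The fast rate holds for the global minimizer and for the quadratic majorization algorithm started at zero. We prove that this exponent is exact. On every design, if any stationary point has prediction error $R\in[1/n,1]$, then the least squares LASSO with an explicit penalty parameter has error at most $R^{2/3}$, up to logarithmic factors. For smooth losses with positive curvature the gain is at most logarithmic. The proofs rest on a bound for the number of selected variables that needs no condition on the design.
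\end{abstract}

\section{Introduction}
A penalized estimator is specified by a loss and a penalty. The two are usually chosen for separate reasons. The penalty, for instance the LASSO \citep{tib96}, reflects what is believed about the coefficients, and the loss reflects what is believed about the errors. With normal errors this leads to least squares (LS). With outliers it leads to robust losses such as
\begin{equation}\label{eqn:clossr}
\Gamma(u)=1-\exp\left(-\frac{u^2}{2\sigma^2}\right),\qquad \sigma>0,
\end{equation}
known as ClossR, the Welsch loss or the correntropy loss. \citet{wang19} minimized the penalized ClossR loss by quadratic majorization (QM), a form of the majorization-minimization (MM) algorithm. In Table 2 of that article, the ClossR LASSO predicts slightly better than the LS LASSO even without outliers, with errors 0.0905 and 0.0910. The author noted that chance may explain the difference and suggested a theoretical comparison. This prompts a more pointed question: when the errors are exactly normal, how far ahead of the best tuned LS LASSO can the ClossR LASSO be?

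Existing theory suggests that there is nothing to gain. On well-conditioned designs, penalized nonconvex robust estimators attain the same rates as penalized LS \citep{wang13,loh17,mei18}. For Gaussian designs with dimension proportional to $n$, the error of convex M-estimators is known precisely \citep{thr18}, and LS is the optimal convex loss for normal errors \citep{bean13,adv16,tah21}.

On the other hand, the LS LASSO is not an optimal predictor. \citet{dal17} gave a correlated design on which, with Rademacher errors, its prediction error is at least of order $n^{-1/2}$ for every penalty parameter. \citet{zha17} proved such a bound under normal errors for local minimizers of LS with a broad class of separable penalties. See \citet{liu26} for a recent study of suboptimality. These results concern the squared loss. We know of no earlier work showing that a change of loss improves the rate under normal errors, or limiting such an improvement.

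We make three contributions. First, we bound the number of variables selected at any stationary point in terms of its prediction error, for every design. Second, we deduce that the error of the LS LASSO is at most the power $2/3$ of the error of any stationary point, up to logarithms. The power improves to $1$ if the loss has positive curvature. Third, we show that ClossR attains the power $2/3$ on a variant of the design of \citet{dal17}, and that the QM algorithm finds such an estimate.

Section 2 describes the model, the losses and the algorithm. Section 3 contains the results for arbitrary designs, and Section 4 shows that they are sharp. Section 5 is a discussion. The standard facts that we use and all proofs are in the appendices.

\section{Penalized estimation}
Let $X$ be a fixed $n\times p$ matrix with rows $x_i\T$ and columns $X_j$, where $n\ge2$. We observe
\[
y=\mu+\epsilon,\qquad \epsilon\sim N(0,I_n).
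\]
The mean $\mu\in\mathbb R^n$ is arbitrary. A different error variance can be absorbed into the scale of the loss. For a loss $\Gamma$ and $\lambda>0$, define the penalized loss and the prediction error by
\[
F(\beta)=\frac1n\sum_{i=1}^n\Gamma(y_i-x_i\T\beta)+\lambda\norm{\beta}_1,
\qquad R(\beta)=\frac1n\norm{X\beta-\mu}^2 .
\]
There is no intercept. Write $\psi=\Gamma'$, applied to vectors coordinatewise. A vector $\beta$ is a \emph{stationary point} of $F$ if
\begin{equation}\label{eqn:kkt}
X\T\psi(y-X\beta)\in n\lambda\,\partial\norm{\beta}_1 .
\end{equation}
Every local minimizer is stationary. The LS LASSO $\tilde\beta_\lambda$ is any minimizer of $F$ for $\Gamma(u)=u^2/2$. Its fitted values are unique.

\begin{assumption}\label{ass:1}
$\Gamma$ is even and twice continuously differentiable, $|\Gamma''|\le B<\infty$, and $\Gamma''$ has finitely many zeros.
\end{assumption}

\begin{assumption}\label{ass:2}
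Assumption~\ref{ass:1} holds, $\Gamma$ is bounded, and there is $u_0>0$ such that $\Gamma''>0$ on $[0,u_0)$ and $\Gamma''<0$ on $(u_0,\infty)$.
\end{assumption}

For every $\sigma>0$, the loss (\ref{eqn:clossr}) satisfies Assumption~\ref{ass:2} with $B=\sigma^{-2}$ and $u_0=\sigma$. The Geman--McClure loss $u^2/(\sigma^2+u^2)$ is another example. Under Assumption~\ref{ass:2}, $\psi$ increases on $[0,u_0]$ and then decreases to $0$, so that $\max|\psi|=\psi(u_0)$. Assumption~\ref{ass:1} also covers the Cauchy, LS, pseudo-Huber and log-cosh losses. The last three have $\Gamma''>0$ everywhere.

The QM algorithm \citep[Algorithm 3]{wang19} repeats the update
\begin{equation}\label{eqn:qm}
z=X\beta^{\rm old}+\frac1B\psi(y-X\beta^{\rm old}),\qquad
\beta^{\rm new}\in\argmin_\beta\left\{\frac{B}{2n}\norm{z-X\beta}^2+\lambda\norm{\beta}_1\right\}.
\end{equation}
The update does not increase $F$, and every limit point of the iterates is stationary \citep[Theorem 7]{wang19}. Under Assumption~\ref{ass:2} the sublevel sets of $F$ are bounded, so limit points exist. A \emph{forward path} starts at $\beta=0$ and runs (\ref{eqn:qm}) along a finite decreasing sequence of penalty parameters. Each run starts at an iterate or a limit point of the preceding run. A single run from zero is a special case.

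Throughout, $C$ and $c$ denote positive constants that depend only on $\Gamma$ and may change between occurrences. We put
\[
\ell=\log(np),\qquad \bar R(\beta)=R(\beta)+\frac{\log n}{n}.
\]

\section{Comparison for arbitrary designs}
\subsection{Number of selected variables}
For a stationary point $\beta$, let $k(\beta)$ be the rank of the set of columns with $|X_j\T\psi(y-X\beta)|=n\lambda$. This set contains every selected column. Hence $k(\beta)$ bounds the number of selected variables whenever they are linearly independent.

\begin{theorem}\label{thm:size}
Suppose Assumption~\ref{ass:1} holds, and fix any $X$, $\mu$ and $\lambda>0$. With probability at least $1-Cn^{-2}$, every stationary point $\beta$ of $F$ satisfies:
\begin{enumerate}[(a)]
\item $k(\beta)\le Cn\{\bar R(\beta)^{1/3}+\ell\,\bar R(\beta)\}$.
\item $k(\beta)\le Cn\,\ell\,\bar R(\beta)$, if $\Gamma''>0$ everywhere.
\end{enumerate}
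\end{theorem}

The theorem needs no restricted eigenvalue condition, no column normalization and no lower bound on $\lambda$. The power $1/3$ cannot be improved. Under Assumption~\ref{ass:2}, take $X=I_n$, $\mu=0$ and $n\lambda=\psi(u_0)$. Put $\beta_i=\epsilon_i-u_0$ if $u_0\le\epsilon_i\le u_0+\delta$, and $\beta_i=0$ otherwise. This point is stationary. For $n^{-1/3}\le\delta\le1$, its size $k(\beta)$ is of order $n\delta$ and its error $R(\beta)$ is of order $\delta^3$.

\subsection{Prediction error}
The LS estimate in the comparison uses the penalty parameter $\kappa\lambda$, where
\[
\kappa=\frac{\sqrt{2\log n}}{\E|\psi(\epsilon_1)|}.
\]

\begin{theorem}\label{thm:pred}
Suppose Assumption~\ref{ass:1} holds, and fix any $X$, $\mu$ and $\lambda>0$. With probability at least $1-Cn^{-2}$, every stationary point $\beta$ of $F$ satisfies:
\begin{enumerate}[(a)]
\item $R(\tilde\beta_{\kappa\lambda})\le C\sqrt{\log n}\,\{\sqrt\ell\,\bar R(\beta)^{2/3}+\ell\,\bar R(\beta)\}$.
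\item $R(\tilde\beta_{\kappa\lambda})\le C\sqrt{\log n}\;\ell\,\bar R(\beta)$, if $\Gamma''>0$ everywhere.
\end{enumerate}
\end{theorem}

Since all stationary points are covered, the starting value of the algorithm is irrelevant. It may come from a forward path, from boosting, or from knowledge of $\mu$. By a union bound, the conclusions hold with probability at least $1-C/n$ simultaneously over any fixed grid of at most $n$ penalty parameters. They therefore apply when $\lambda$ is chosen from such a grid by cross-validation or any other rule.

\section{Sharpness and the QM algorithm}
Let $n=p=2m$, let $1_m$ be the vector of $m$ ones, and consider
\begin{equation}\label{eqn:design}
X=\begin{pmatrix}\sqrt m\,I_m&-\sqrt m\,I_m\\ 1_m1_m\T&1_m1_m\T\end{pmatrix},
\qquad \mu=X\beta^\ast,\qquad \beta_1^\ast=\beta_{m+1}^\ast=\frac b2,
\end{equation}
with all other $\beta^\ast_j$ equal to zero. Each column has squared norm $n$, and the cosine between distinct columns is $0$ or $1/2$. The design adapts Example 2 of \citet{dal17}. There the common component of the columns occupies one row, which a robust loss could dismiss as an outlier. Here it is spread over $m$ rows, and there are more columns.

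\begin{theorem}\label{thm:ex}
Consider (\ref{eqn:design}) as $n\to\infty$, with $n^{-1/6}\le b\le1$. Then:
\begin{enumerate}[(a)]
\item With probability tending to one,
\[
\inf_{\lambda>0}R(\tilde\beta_\lambda)\ge\frac{c}{\sqrt{\log n}}\cdot\frac b{\sqrt n}.
\]
\item Suppose Assumption~\ref{ass:2} holds and $\psi(u_0)/\sqrt n\le\lambda\le b$. Uniformly over all global minimizers $\hat\beta$ of $F$, and all limit points $\hat\beta$ of the QM algorithm at $\lambda$ on a forward path,
\[
R(\hat\beta)=O_P\left\{\lambda^2+\left(\frac b{\sqrt n}\right)^{3/2}\right\}.
\]
\end{enumerate}
\end{theorem}

For $\lambda$ of order $n^{-1/2}$, the rate in (a) is the power $2/3$ of the rate in (b), up to the logarithm, over the whole range of $b$. No delicate tuning is involved. Any fixed $\sigma$ in (\ref{eqn:clossr}) will do, and the customary order $\sqrt{(\log p)/n}$ for $\lambda$ costs at most a factor $\log n$.

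Nonconvexity is the source of the gain among smooth losses. By Theorems~\ref{thm:pred}(b) and \ref{thm:ex}(a), a loss satisfying Assumption~\ref{ass:1} with $\Gamma''>0$ has error at least $cb/(\sqrt n\log^2n)$ on this design, over any fixed grid of at most $n$ penalty parameters. Table~\ref{tab:1} shows the two ends of the range.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline\hline
Loss with the LASSO penalty & $b=1$ & $b=n^{-1/6}$\\
\hline
LS, pseudo-Huber, log-cosh (lower bound) & $n^{-1/2-o(1)}$ & $n^{-2/3-o(1)}$\\
ClossR (upper bound) & $n^{-3/4}$ & $n^{-1}$\\
\hline\hline
\end{tabular}
\caption{Prediction error on the design (\ref{eqn:design}) with normal errors.}\label{tab:1}
\end{table}

The mechanism is as follows. Fitting the last $m$ observations requires coefficients whose sum is close to $b$. Once that penalty is paid, the first $m$ fitted values can have total absolute size $\sqrt m\,b$ at no further cost, and the estimator spends this allowance on noise. LS spends it on the largest residuals. These are far apart, so each is moved a long way. ClossR spends it where its slope is largest, near $\pm u_0$. Residuals are dense there, so many are moved slightly, and the sum of squares is much smaller.

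Theorem~\ref{thm:pred}(a) with $\bar R\ge(\log n)/n$, and Theorem~\ref{thm:ex} with $b=n^{-1/6}$, together answer the question of Section 1.

\begin{corollary}
Suppose Assumption~\ref{ass:2} holds and $p\le n^a$ for a fixed $a\ge1$. For every $X$, $\mu$ and $\lambda$, with probability at least $1-Cn^{-2}$, all stationary points satisfy
\[
\frac{\inf_{\lambda'>0}R(\tilde\beta_{\lambda'})}{\bar R(\beta)}\le Ca\,n^{1/3}(\log n)^{2/3}.
\]
On the design (\ref{eqn:design}) with $b=n^{-1/6}$ and $\lambda=\psi(u_0)/\sqrt n$, this ratio is at least $c\,n^{1/3}(\log n)^{-3/2}$ for the estimates in Theorem~\ref{thm:ex}(b), with probability tending to one.
\end{corollary}

\section{Discussion}
With polynomially many predictors, the largest advantage of the ClossR LASSO over the LS LASSO on clean data is $n^{1/3+o(1)}$. Thus the error distribution alone does not determine the best loss, even at the level of rates. There is no conflict with sufficiency. Conditioning the ClossR fit on $X\T y$ can only lower its risk, but the result need not be a LASSO fit.

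The comparison has no converse. Take $X=\sqrt n\,I_n$ and $\mu=(2\sqrt n,0,\dots,0)\T$. The LS LASSO is soft thresholding and attains error $O_P\{(\log n)/n\}$. A global minimizer for ClossR has first fitted value at most $\sqrt n$ if $\lambda\ge1/n$, and nearly interpolates the noise if $\lambda<1/n$. In both cases its error stays away from zero. Either loss can therefore win by a power of $n$.

Our results determine the exponent, but the logarithmic factors in the upper and lower bounds do not match. They concern fixed designs, and do not decide whether the small difference reported by \citet{wang19} on a well-conditioned random design is real. The Huber and biweight losses, whose curvature vanishes on intervals, are outside Assumption~\ref{ass:1}. The elastic net, SCAD and MCP penalties also remain to be studied.

\appendix
\section{Technical tools}
\subsection{Dual form of stationarity}
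Define the polyhedron $K=\{u\in\mathbb R^n:\norm{X\T u}_\infty\le n\lambda\}$ and the closed proper convex function
\[
J(h)=\sup_{u\in K}u\T(\mu+h)=n\lambda\min\{\norm\beta_1:X\beta=\mu+h\}.
\]
The equality is linear programming duality, with $\min\emptyset=\infty$. For a stationary point $\beta$, put $h=X\beta-\mu$, $e=y-X\beta$ and $u=\psi(e)$. Condition (\ref{eqn:kkt}) says that $u\in K$ and $u\T X\beta=n\lambda\norm\beta_1$. Thus $u$ attains the supremum, and
\begin{equation}\label{eqn:dual}
e+h=\epsilon,\qquad \psi(e)\in K,\qquad \mu+h\in N_K(\psi(e)),\qquad \psi(e)\in\partial J(h),
\end{equation}
where $N_K$ denotes the normal cone.

The set $K$ is a finite disjoint union of relatively open faces. On each face the active constraints and the normal cone are constant. If $V$ is the span of the active columns, the face is parallel to $V^\perp$ and its normal cone lies in $V$. For the face containing $\psi(e)$ we have $\dim V=k(\beta)$. For LS this is the geometry used by \citet{tib12}.

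\subsection{Standard facts}
\begin{enumerate}[F1.]
\item For $t>0$, the function
\[
G_t(z)=\max_h\{z\T h-J(h)-\norm h^2/(2t)\}
\]
is convex and differentiable. Its gradient is the unique maximizer $H_t(z)$, which is $t$-Lipschitz in $z$ \citep[Section 31]{roc70}.
\item If $f$ is locally Lipschitz and $q\ge1$, then $\norm{f(\epsilon)-\E f(\epsilon)}_{L^q}\le C\sqrt q\,(\E\norm{\nabla f(\epsilon)}^q)^{1/q}$ with an absolute constant $C$ \citep{pis86}.
\item The Kolmogorov distance between the empirical distribution of $N$ independent observations and their common distribution exceeds $t$ with probability at most $2e^{-2Nt^2}$ \citep{mas90}.
\item Let $\pi$ be a $C^1$ map from an $n$-dimensional $C^1$ submanifold of a Euclidean space to $\mathbb R^n$. For a Borel subset $\mathcal A$ and a Borel function $f\ge0$, we have $\int_{\pi(\mathcal A)}f\le\int_{\mathcal A}(f\circ\pi)\Jac\pi$, with equality if $\pi$ is injective on $\mathcal A$. This is the area formula \citep[Section 3.2]{fed69}.
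\end{enumerate}

\section{Proofs}
We write $\varphi$ for the standard normal density in any dimension.

\begin{lemma}\label{lem:proj}
Let $\zeta_i=f(\epsilon_i)$, where $f$ is odd and $|f(t)|\le C|t|$. With probability at least $1-Cn^{-2}$, for every $k\ge0$ and every $v$ in the span of $\mu$ and $k$ columns of $X$,
\[
|\zeta\T v|\le C\sqrt{(k+1)\ell}\,\norm v .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:proj}}

The $\zeta_i$ are independent, centered and sub-Gaussian, so $\Prob(|\zeta\T v|>t)\le2e^{-ct^2}$ for a unit vector $v$. There are at most $p^k$ subspaces. The unit sphere of each has a $1/2$-net of at most $5^{k+1}$ points, and the supremum of $|\zeta\T v|$ over the sphere is at most twice the maximum over the net. Take $t$ to be a large multiple of $\sqrt{(k+1)\ell}$ and sum over the nets, the subspaces and $k$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:size}}

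We show that the set of error vectors that admit an accurate stationary point of large rank can be expanded in volume by a factor $2^k$, with little overlap and little change of density. The use of disjoint normal cones is inspired by Nazarov's bound on the Gaussian surface area of a polytope; see \citet{kli08}. To handle a nonconvex loss, we reflect the coordinates in which the curvature is negative.

\smallskip
\emph{Step 1: cells.} Let $Z$ be the set of zeros of $\Gamma''$ and $\nu=|Z|$. Partition $\mathbb R$ into $2\nu+1$ \emph{pieces}, namely the points of $Z$ and the complementary open intervals. A \emph{cell} is a product of $n$ pieces. Put $\omega(t)=-1$ if $\Gamma''(t)<0$, and $\omega(t)=1$ otherwise. The function $\omega$ is even, and $\Omega=\diag\{\omega(e_i)\}$ is constant as $e$ ranges over a cell. On the set
\[
\mathcal M=\{(e,h):\psi(e)\in K,\ \mu+h\in N_K(\psi(e))\}
\]
define
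\[
\pi(e,h)=e+h,\qquad \pi^\ast(e,h)=e+2\Omega h .
\]

The map $\pi^\ast$ is injective on the part of $\mathcal M$ over any one cell. Indeed, suppose that $(e,h)$ and $(e',h')$ have the same image, so that $h-h'=-\Omega(e-e')/2$. Monotonicity of the normal cone gives
\[
0\le\{\psi(e)-\psi(e')\}\T(h-h')=-\frac12\sum_i\omega(e_i)\{\psi(e_i)-\psi(e_i')\}(e_i-e_i').
\]
Each term of the last sum is positive unless $e_i=e_i'$. Hence $e=e'$ and $h=h'$.

\smallskip
\emph{Step 2: volume.} Fix a cell $\mathcal C$ and a relatively open face $\mathcal F$ of $K$ whose active columns span a space $V$ of dimension $k$. Suppose $\mathcal S=\{e\in\mathcal C:\psi(e)\in\mathcal F\}$ is not empty. The corresponding part of $\mathcal M$ lies in $\mathcal S\times(V-\mu)$.

The map $\psi$ is a $C^1$ diffeomorphism from $\mathcal C$ onto a relatively open box. The intersection of this box with $\mathcal F$ is a relatively open convex set, so $\mathcal S$ is a $C^1$ manifold. A tangent vector $w$ at $e$ satisfies $\diag\{\Gamma''(e_i)\}w\perp V$, and $w_i=0$ whenever $e_i\in Z$. Let $D$ be the matrix $\diag\{\Gamma''(e_i)\}$ with its zero diagonal entries replaced by $1$. Then $D$ is invertible, $D\Omega=|D|$, and the tangent space lies in $(DV)^\perp$.

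It follows that $\dim\mathcal S\le n-k$. If the inequality is strict, the image of $\mathcal S\times(V-\mu)$ under $\pi$ has measure zero and can be ignored. Otherwise the tangent space equals $(DV)^\perp$. Let the columns of $T$ and $U$ be orthonormal bases of $(DV)^\perp$ and $V$. Then $DU(U\T D^2U)^{-1/2}$ completes $T$ to an orthogonal matrix. Computing determinants in this basis gives
\[
\Jac\pi=|\det[T,U]|=\frac{|\det(U\T DU)|}{\det(U\T D^2U)^{1/2}},\qquad
\Jac\pi^\ast=|\det[T,2\Omega U]|=\frac{2^k\det(U\T|D|U)}{\det(U\T D^2U)^{1/2}}.
\]
By the Cauchy--Binet formula, $\det(U\T DU)=\sum_{|I|=k}\det(U_I)^2\prod_{i\in I}D_{ii}$, where $U_I$ consists of the rows in $I$. Its absolute value is therefore at most $\det(U\T|D|U)$, and
\begin{equation}\label{eqn:jac}
\Jac\pi\le2^{-k}\Jac\pi^\ast .
\end{equation}

\smallskip
\emph{Step 3: density.} Let $\mathcal G$ be the set of $\epsilon$ such that the conclusion of Lemma~\ref{lem:proj} holds for $\zeta_i=\{2\omega(\epsilon_i)-1\}\epsilon_i$, and the empirical distribution of the $\epsilon_i$ is within Kolmogorov distance $n^{-1/3}$ of $N(0,1)$. By Lemma~\ref{lem:proj} and F3, $\Prob(\epsilon\notin\mathcal G)\le Cn^{-2}$.

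Fix $k$ and $r^2$ in $\{1,\dots,n\}$, and put $\delta=(r^2/n)^{1/3}\in[n^{-1/3},1]$. Let $\mathcal A$ consist of the $(e,h)\in\mathcal M$ such that $\norm h\le r$, $e+h\in\mathcal G$, and the face containing $\psi(e)$ has codimension $k$. For such a pair write $\epsilon=e+h$ and $I=\{i:\omega(e_i)\ne\omega(\epsilon_i)\}$. Since $\pi^\ast(e,h)=\epsilon+(2\Omega-I_n)h$,
\[
\log\frac{\varphi(\pi(e,h))}{\varphi(\pi^\ast(e,h))}
=\epsilon\T(2\Omega-I_n)h+\frac12\norm{(2\Omega-I_n)h}^2
\le\zeta\T h+4\sum_{i\in I}|\epsilon_ih_i|+\frac92r^2 .
\]
The vector $h$ lies in the span of $\mu$ and $k$ columns, so $\zeta\T h\le Cr\sqrt{k\ell}$. For $i\in I$, the closed interval between $e_i$ and $\epsilon_i$ meets $Z$. Hence $\dist(\epsilon_i,Z)\le|h_i|$ and $|\epsilon_i|\le C+|h_i|$. At most $Cn\delta$ indices have $\dist(\epsilon_i,Z)\le\delta$, and for these we use $|h_i|\le1+h_i^2$. The other indices in $I$ have $|h_i|\le h_i^2/\delta$. As $r^2\le r^2/\delta\le n\delta$, we obtain on $\mathcal A$
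\begin{equation}\label{eqn:dens}
\varphi\circ\pi\le\exp\{C(r\sqrt{k\ell}+n\delta)\}\;\varphi\circ\pi^\ast .
\end{equation}

\smallskip
\emph{Step 4: overlap.} The image under $\pi^\ast$ of the part of $\mathcal A$ over a cell $\mathcal C$ is within distance $2r$ of $\mathcal C$. For a piece $P$,
\[
\E e^{-\dist(\epsilon_1,P)^2/\delta^2}\le\Prob(\epsilon_1\in P)+\delta .
\]
The squared distance to a cell is the sum of the squared distances to its pieces. Markov's inequality and independence give
\begin{equation}\label{eqn:overlap}
\sum_{\mathcal C}\Prob\{\dist(\epsilon,\mathcal C)\le2r\}
\le e^{4r^2/\delta^2}\{1+(2\nu+1)\delta\}^n\le e^{Cn\delta}.
\end{equation}

\smallskip
\emph{Step 5: conclusion.} For each cell and face, apply F4 to $\pi$, then (\ref{eqn:jac}) and (\ref{eqn:dens}), and then F4 to $\pi^\ast$. By Step 1, the images under $\pi^\ast$ for different faces and the same cell are disjoint. Summing and using (\ref{eqn:overlap}),
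\begin{equation}\label{eqn:final}
\Prob\{\epsilon\in\pi(\mathcal A)\}\le2^{-k}\exp\{C(r\sqrt{k\ell}+n\delta)\}.
\end{equation}
If $k\ge C_1(n\delta+r^2\ell)$ with $C_1$ large enough, the right side is at most $e^{-k/2}\le n^{-4}$. Take a union bound over the at most $n^2$ such pairs $(k,r^2)$.

By (\ref{eqn:dual}), outside an event of probability $Cn^{-2}$, every stationary point with $\norm h^2\le n$ satisfies
\[
k(\beta)\le C_1(n^{2/3}r^{2/3}+r^2\ell),\qquad r^2=\max\{1,\lceil\norm h^2\rceil\}\le2n\bar R(\beta).
\]
If $\norm h^2>n$, the theorem follows from $k(\beta)\le n$. This proves (a).

In (b) there is only one cell, and $I$ is empty. The sum in (\ref{eqn:overlap}) is at most $1$, and (\ref{eqn:dens}) and (\ref{eqn:final}) hold with $r^2$ in place of $n\delta$. The same argument gives $k(\beta)\le C_1r^2\ell$. \qed

\medskip
The next lemma transfers accuracy from a stationary point to the LS LASSO. Studying an estimator through the value of its optimization problem goes back to \citet{cha14} and \citet{bel17}, and the Lipschitz concentration of the LS error appears in \citet{bel16}.

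\begin{lemma}\label{lem:transfer}
Suppose Assumption~\ref{ass:1} holds. Put $\xi=\psi(\epsilon)$ and $\tilde h=X\tilde\beta_{\kappa\lambda}-\mu$. With probability at least $1-3n^{-2}$, every stationary point $\beta$ of $F$, with $h=X\beta-\mu$, satisfies
\[
\norm{\tilde h}^2\le16\kappa\,\xi\T h+C\kappa^2(\norm h^2+\kappa^2).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:transfer}}

The vector $\tilde h$ minimizes $\norm{\epsilon-v}^2/2+\kappa J(v)$ over $v$. Thus $\tilde h=H_\kappa(\epsilon/\kappa)$, which is $1$-Lipschitz in $\epsilon$ by F1. Note that $\kappa\ge c$. Define
\[
\Psi=G_{2\kappa}(\xi)-G_\kappa(0),\qquad Y=\norm{H_{2\kappa}(\xi)}.
\]

\emph{Step 1: the LS error.} Evaluating the objective of $G_{2\kappa}(z)$ at $H_\kappa(z)$ gives
\begin{equation}\label{eqn:gap}
\norm{H_\kappa(z)}^2\le4\kappa\{G_{2\kappa}(z)-G_\kappa(z)\}.
\end{equation}
Let $\epsilon^\circ$ be $\epsilon$ with its coordinates clipped at $\pm\sqrt{2\log n}$. Since $\E(|\epsilon_1|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, we have $\E\norm{\epsilon-\epsilon^\circ}^2\le1$.

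The coordinates of $\epsilon^\circ/\kappa$ are independent, centered and bounded by $\alpha=\E|\xi_1|$. Let $\eta$ be a vector of independent random signs, independent of $\epsilon$. Then
\[
\E G_{2\kappa}(\epsilon^\circ/\kappa)\le\E G_{2\kappa}(\alpha\eta)\le\E G_{2\kappa}(\xi).
\]
For the first inequality, bound the convex function by its chord on $[-\alpha,\alpha]$, one coordinate at a time. For the second, $\xi$ has the law of $(\eta_i|\xi_i|)_i$, and Jensen's inequality applies conditionally on $\eta$. Jensen's inequality also gives $\E G_\kappa(\epsilon^\circ/\kappa)\ge G_\kappa(0)$. Taking $z=\epsilon^\circ/\kappa$ in (\ref{eqn:gap}), we obtain
\begin{equation}\label{eqn:mean}
\E\norm{\tilde h}^2\le2\E\norm{H_\kappa(\epsilon^\circ/\kappa)}^2+2\le8\kappa\,\E\Psi+2 .
\end{equation}

\emph{Step 2: a stationary point.} By (\ref{eqn:dual}), $u=\psi(\epsilon-h)$ belongs to $\partial J(h)$. Also $\norm{u-\xi}\le B\norm h$. The subgradient inequality for $J$ and the definition of $G_\kappa$ give, respectively,
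\[
G_{2\kappa}(\xi)\le u\T h-J(h)+\kappa\norm{\xi-u}^2,\qquad
G_\kappa(0)\ge-J(h)-\norm h^2/(2\kappa).
\]
Moreover $h=H_{2\kappa}\{u+h/(2\kappa)\}$, so F1 gives $\norm{H_{2\kappa}(\xi)-h}\le(2\kappa B+1)\norm h$. Therefore
\begin{equation}\label{eqn:path}
\Psi\le\xi\T h+C\kappa\norm h^2,\qquad Y\le C\kappa\norm h .
\end{equation}

\emph{Step 3: concentration.} As functions of $\epsilon$, $Y$ is $2\kappa B$-Lipschitz and $\norm{\nabla\Psi}\le BY$. Take $q=2\log n$, so that $\sqrt q\le C\kappa$. By F2, $\norm Y_{L^q}\le\E Y+C\kappa^2$. Now apply F2 and Markov's inequality to $\norm{\tilde h}$, $Y$ and $\Psi$. With probability at least $1-3e^{-q}$,
\[
\norm{\tilde h}\le\E\norm{\tilde h}+C\kappa,\qquad
\E Y\le Y+C\kappa^2,\qquad
\E\Psi\le\Psi+C\kappa(\E Y+\kappa^2).
\]
This event does not depend on $\beta$. On it, (\ref{eqn:path}) gives $\E\Psi\le\xi\T h+C\kappa(\norm h^2+\kappa^2)$ for every stationary point. Substituting in (\ref{eqn:mean}) completes the proof. \qed

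\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:pred}}

Work on the events of Theorem~\ref{thm:size}, Lemma~\ref{lem:transfer}, and Lemma~\ref{lem:proj} with $\zeta=\xi$. Write $\bar R=\bar R(\beta)$. The vector $h$ lies in the span of $\mu$ and $k(\beta)$ columns, and $n\ell\bar R\ge c$. Hence
\[
\xi\T h\le C\{n\bar R\,(k(\beta)+1)\,\ell\}^{1/2}\le Cn(\sqrt\ell\,\bar R^{2/3}+\ell\bar R).
\]
The first term on the right is absent in case (b). Since $\kappa\le C\sqrt{\log n}\le C\ell$, we also have $\kappa^2(\norm h^2+\kappa^2)\le C\sqrt{\log n}\,\ell\,n\bar R$. Insert both bounds in Lemma~\ref{lem:transfer} and divide by $n$. \qed

\medskip
For the design (\ref{eqn:design}), write $X\beta=(g\T,\theta1_m\T)\T$, where $g_j=\sqrt m(\beta_j-\beta_{m+j})$ and $\theta=\sum_j\beta_j$. Then
\begin{equation}\label{eqn:split}
nR(\beta)=\norm g^2+m(\theta-b)^2 .
\end{equation}

\begin{lemma}\label{lem:struct}
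The smallest value of $\norm\beta_1$ for given $(g,\theta)$ is $\max(\norm g_1/\sqrt m,|\theta|)$. Suppose $X\T u\in n\lambda\partial\norm\beta_1$, and put $s=\sum_{i>m}u_i$ and $\tau=(n\lambda-|s|)/\sqrt m$. Then:
\begin{enumerate}[(a)]
\item For $j\le m$, $|u_j|\le\tau$, and $u_j=\tau\sign(g_j)$ if $g_j\ne0$.
\item If $\tau>0$, then $\norm g_1\ge\sqrt m|\theta|$. If $s\ne0$, then $\norm g_1\le\sqrt m|\theta|$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:struct}}

We have $|\beta_j|+|\beta_{m+j}|=\max(|g_j|/\sqrt m,|\beta_j+\beta_{m+j}|)$, and the numbers $\beta_j+\beta_{m+j}$ are constrained only to sum to $\theta$. This gives the first claim.

Since $X_j\T u=\sqrt m\,u_j+s$ and $X_{m+j}\T u=-\sqrt m\,u_j+s$, the condition $u\in K$ means $|u_j|\le\tau$ for $j\le m$. Consequently
\[
n\lambda\norm\beta_1=u\T X\beta=\sum_{j\le m}u_jg_j+s\theta
\le\tau\norm g_1+|s||\theta|\le(\tau\sqrt m+|s|)\norm\beta_1=n\lambda\norm\beta_1 .
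\]
Equality in the first inequality gives the rest of (a). Equality in the second gives $\norm g_1=\sqrt m\norm\beta_1$ if $\tau>0$, and $|\theta|=\norm\beta_1$ if $s\ne0$. This proves (b). \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ex}}

Part (a): Put $A=\sqrt m\,b$ and $S_q(t)=\sum_{j\le m}(|\epsilon_j|-t)_+^q$. Define $t_n$ by $\E S_1(t_n)=A/4$. As $t\to\infty$,
\[
\E(|\epsilon_1|-t)_+^q\sim2\,q!\,\varphi(t)\,t^{-q-1}.
\]
Since $A\to\infty$ and $A/m\to0$, we have $t_n\to\infty$, $t_n=O(\sqrt{\log n})$ and $\E S_q(t_n)\asymp At_n^{1-q}$. The variance of $S_q(t_n)$ is at most $\E S_{2q}(t_n)$, so its ratio to the squared mean is $O\{1/(At_n)\}$. By Chebyshev's inequality, with probability tending to one,
\[
S_1(t_n)<A/2,\qquad S_2(t_n)\ge cA/\sqrt{\log n}.
\]

On this event take any $\lambda>0$, and apply Lemma~\ref{lem:struct} with $u=y-X\tilde\beta_\lambda$. Since $u_j=\epsilon_j-g_j$ for $j\le m$, we get $|g_j|=(|\epsilon_j|-\tau)_+$. If $\tau\le t_n$, then $nR(\tilde\beta_\lambda)\ge S_2(t_n)$, which is the required bound. If $\tau>t_n$, then $\sqrt m|\theta|\le\norm g_1\le S_1(t_n)<A/2$. Thus $|\theta|<b/2$, and (\ref{eqn:split}) gives $R(\tilde\beta_\lambda)\ge b^2/8\ge b/(8\sqrt n)$.

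\medskip
Part (b): Write $e_j=\epsilon_j-g_j$ for the first $m$ residuals.

\smallskip
\emph{Step 1: QM preserves the order of these residuals.} Call $\beta$ \emph{ordered} if $e_j=\chi(\epsilon_j)$ for all $j\le m$, where $\chi$ is some odd nondecreasing function with $0\le\chi(t)\le t$ for $t\ge0$. This amounts to finitely many weak linear inequalities on the $e_j$, so it is preserved under limits. The point $\beta=0$ is ordered.

Suppose $\beta^{\rm old}$ is ordered. In (\ref{eqn:qm}), $z_j=\epsilon_j-e_j+\psi(e_j)/B$ is an odd function of $\epsilon_j$ and is nonnegative for $\epsilon_j\ge0$. Lemma~\ref{lem:struct} with $u=B(z-X\beta^{\rm new})$ shows that $g^{\rm new}_j=\sign(z_j)(|z_j|-\tau/B)_+$ for some $\tau\ge0$. The new residuals are therefore given by the odd extension of
\[
\chi^{\rm new}(t)=\min\{t,\ \chi(t)-\psi(\chi(t))/B+\tau/B\},\qquad t\ge0 .
\]
The function $v\mapsto v-\psi(v)/B$ is nondecreasing and vanishes at $0$. Hence $\beta^{\rm new}$ is ordered.

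The inequality $F(\beta)\le F(0)$ is also preserved along a forward path, because neither a QM update nor a decrease of $\lambda$ increases $F(\beta)$, and $F(0)$ does not depend on $\lambda$. Thus each $\hat\beta$ in the theorem is stationary, satisfies $F(\hat\beta)\le F(0)$, and is either ordered or a global minimizer. From now on $g,\theta,e_j,s,\tau$ refer to $\hat\beta$ and $u=\psi(y-X\hat\beta)$.

\smallskip
\emph{Step 2: the common component.} Let $\Delta$ be the larger of the Kolmogorov distances from $N(0,1)$ of the empirical distributions of $(\epsilon_i)_{i\le m}$ and $(\epsilon_i)_{i>m}$. By F3, $\Delta=O_P(n^{-1/2})$. We may assume that $\Delta\le n^{-2/5}$ and that $n$ is large.

The function $\bar\Gamma(t)=\E\Gamma(\epsilon_1+t)$ is even. It satisfies $\bar\Gamma''(0)=\E\epsilon_1\psi(\epsilon_1)>0$ and
\[
\bar\Gamma'(t)=\int_0^\infty\psi(v)\{\varphi(v-t)-\varphi(v+t)\}\,dv>0\qquad\text{for }t>0 .
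\]
Hence $|\bar\Gamma'(t)|\ge c|t|$ for $|t|\le2$. Both $\Gamma$ and $\psi$ have bounded variation. By integration by parts, the averages of $\Gamma(\epsilon_i+t)$ and $\psi(\epsilon_i+t)$ over $i>m$ are within $C\Delta$ of $\bar\Gamma(t)$ and $\bar\Gamma'(t)$, uniformly in $t$.

The lower bound on $\lambda$ gives $n\lambda/\sqrt m>\psi(u_0)=\max|\psi|$. Since $\norm{\hat\beta}_1\ge\norm g_1/\sqrt m$,
\[
\sum_{j\le m}\Gamma(\epsilon_j-g_j)+n\lambda\norm{\hat\beta}_1\ge\sum_{j\le m}\Gamma(\epsilon_j).
\]
Therefore $F(\hat\beta)\le F(0)$ implies $\bar\Gamma(b-\theta)\le\bar\Gamma(b)+C\Delta<\bar\Gamma(2)$, and so $|b-\theta|<2$. Next, $|s|\le n\lambda$ implies $|\bar\Gamma'(b-\theta)|\le2\lambda+C\Delta$. Thus
\begin{equation}\label{eqn:theta}
|\theta-b|\le C(\lambda+\Delta)\le Cb .
\end{equation}
If $s=0$, then $\tau>\max|\psi|$ and $g=0$ by Lemma~\ref{lem:struct}(a). Otherwise Lemma~\ref{lem:struct}(b) applies. In both cases
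\begin{equation}\label{eqn:mass}
\norm g_1\le\sqrt m|\theta|\le C\sqrt n\,b .
\end{equation}

\smallskip
\emph{Step 3: no residual moves far.} Let $\delta=C_2(b/\sqrt n)^{1/2}$ with a constant $C_2\ge1$, so that $n^{-1/3}\le\delta\to0$. Since $\Delta\le n^{-2/5}$, every closed interval of length $\delta$ in $[-2u_0,2u_0]$ contains at least $c_0n\delta$ of $\epsilon_1,\dots,\epsilon_m$, where $c_0$ does not depend on $C_2$. Choose $C_2$ so that $c_0n\delta^2$ exceeds the right side of (\ref{eqn:mass}). Then
\begin{equation}\label{eqn:star}
\text{each such interval contains some $\epsilon_j$, $j\le m$, with $|g_j|<\delta$.}
\end{equation}

We claim that $\max_j|g_j|\le8\delta$. Assume $g\ne0$, so that $\tau\le\psi(u_0)$. If $\tau=0$, then $e_j=0$ and $g_j=\epsilon_j$ for all $j\le m$, contrary to (\ref{eqn:star}). Hence the equation $\psi(v)=\tau$ has exactly the solutions $u_-$ and $u_+$, where $0<u_-\le u_0\le u_+$. By Lemma~\ref{lem:struct}(a), no $e_j$ lies in $(u_-,u_+)$.

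Apply (\ref{eqn:star}) to $[u_0+\delta,u_0+2\delta]$ and to $[u_0-2\delta,u_0-\delta]$. This gives one residual in $(u_0,u_0+3\delta)$ and one in $(u_0-3\delta,u_0)$. Therefore
\[
u_0-3\delta<u_-\le u_+<u_0+3\delta .
\]

Let $g_i>0$; the negative case is symmetric. Then $e_i\in\{u_-,u_+\}$, so it suffices to show that $\epsilon_i\le u_0+5\delta$. Suppose not. By (\ref{eqn:star}) there is $j$ with $\epsilon_j\in[u_0+4\delta,u_0+5\delta]$ and $|g_j|<\delta$. Thus
\[
\epsilon_j<\epsilon_i,\qquad e_j>u_0+3\delta>u_+\ge e_i .
\]
This is impossible if $\hat\beta$ is ordered.

Suppose instead that $\hat\beta$ is a global minimizer. Since $0<\psi(e_j)<\tau$, we have $g_j=0$ and $e_j=\epsilon_j$. Exchange the two residuals by setting $g_i'=\epsilon_i-\epsilon_j$ and $g_j'=\epsilon_j-e_i$, and keep the other coordinates of $g$. Both new values are positive and their sum is $g_i$. The loss, $\norm g_1$ and $\theta$ are unchanged. By Lemma~\ref{lem:struct}, a coefficient vector of least $\ell_1$ norm for $(g',\theta)$ is again a global minimizer. It has the same $s$ and $\tau$, since these depend on the coefficients only through $\theta$. As $g_i'>0$, Lemma~\ref{lem:struct}(a) gives $\psi(\epsilon_j)=\tau$, a contradiction. The claim follows.

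By (\ref{eqn:mass}), $\norm g^2\le8\delta\norm g_1\le Cn(b/\sqrt n)^{3/2}$. Together with (\ref{eqn:split}) and (\ref{eqn:theta}), this gives
\[
R(\hat\beta)\le C\{(b/\sqrt n)^{3/2}+\lambda^2+\Delta^2\}
\]
for all $\hat\beta$ under consideration. Finally $\Delta^2=O_P(1/n)=O_P(\lambda^2)$. \qed

\end{document}
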